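# Focusing Conflicts on Tree System Structures: A Trichotomy for Boolean Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far conflict-based diagnosis can be focused on Boolean circuits that have a tree system structure and no fault models. Such circuits may have exponentially many minimal conflicts. We ask how many conflicts must be kept in order to rule out every candidate that is cheaper than a minimal diagnosis. Under minimum cardinality, we show that this number equals the cardinality of a minimal diagnosis. Under general additive costs, the answer depends on the gates. For each finite gate library containing AND, OR and NOT, the worst case over circuits with at most $n$ gates is exactly $n$, or lies between $2^{n^{\epsilon}}$ and $2^{o(n)}$, or is $2^{\Theta(n)}$. Two properties of the individual gates decide the case, and all three cases occur. The usual gates, including XOR and the multiplexer, belong to the first. Adding three-input majority leads to the third.

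## 1. Introduction

This paper asks whether conflicts can be made to work on the systems where consequences were shown to outperform them. Darwiche (1998) proved that a tree system structure with bounded families always has a linear-size consequence in decomposable negation normal form, although it may have exponentially many minimal conflicts.

The standard defense of conflicts is *focusing* (Forbus & de Kleer, 1988; de Kleer, 1991). Only the preferred diagnoses are wanted, so most conflicts need never be generated. Darwiche recalls this defense and notes that it lacks a framework, but his comparison counts all minimal conflicts. It therefore leaves open whether a few well-chosen conflicts always suffice on a tree.

We answer this for circuits in which a faulty gate may behave arbitrarily. There are three main results:

1. **Focusing under minimum cardinality.** If the minimal diagnoses of a tree circuit have $t$ faults, the circuit has $t$ pairwise disjoint conflicts. This holds for arbitrary Boolean gates.

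2. **Focusing under general costs.** If every gate satisfies a polyhedral condition, which we call being *ideal*, then $n$ conflicts suffice for a tree circuit with $n$ gates, under any additive costs. For a fixed library they can be found in polynomial time.

3. **The limits of focusing.** For finite libraries containing AND, OR and NOT, a single gate that is not ideal raises the worst case to at least $2^{n^\epsilon}$. A weaker condition, being *tame*, then decides whether the worst case is subexponential or exponential.

It is known that hitting-set methods can need exponentially many conflicts in the presence of a global cardinality constraint (Davies, 2013; Berg, Bacchus, & Poole, 2020). Our lower bounds hold for trees of fixed gates, and they come with upper bounds that complete a classification. We know of no earlier classification of this kind.

Section 2 defines the quantity we measure and treats minimum cardinality. Section 3 introduces ideal and tame gates. Section 4 presents the trichotomy and its implications for structures with cycles. Section 5 discusses related work. All proofs appear in Appendix A.

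## 2. Focusing Conflicts

### 2.1 Circuits and Conflicts

A *library* $\mathcal L$ is a finite set of Boolean functions that contains NOT and the two-input AND and OR.

**Definition 1 (Circuit)** *A circuit over $\mathcal L$ is a structured system description in which each root has an empty description and each other node $O$, with parents $\mathbf I$, has the description*
$$ok_O \supset (O\equiv g(\mathbf I))$$
*for some $g\in\mathcal L$. These components are called gates. A tree circuit is one whose system structure has no undirected cycles.*

An observation may fix the values of any nodes. We identify an instantiation of the assumables with its set of faulty gates. It is a *diagnosis* if the health of all other gates is consistent with the observation. The set of all gates is a diagnosis, and so is every superset of a diagnosis.

A *conflict* is a set of gates that meets every diagnosis. It stands for the clause saying that one of these gates is faulty. Every implicate of the consequence is subsumed by such a clause.

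Each gate has a nonnegative integer fault cost, and $c(S)$ is the total cost of a set $S$. This covers both cardinality and order-of-magnitude probabilities of unlikely faults. We write $\mathit{opt}$ for the least cost of a diagnosis and call the diagnoses of that cost *minimal*.

### 2.2 Sufficient Sets of Conflicts

**Definition 2 (Sufficient, Exact)** *A set of conflicts is sufficient if every $S$ with $c(S)<\mathit{opt}$ is disjoint from one of them. It is exact if the cheapest sets that meet all of them are precisely the minimal diagnoses.*

Suppose a search discards a candidate only when it misses a known conflict. Then it must hold a sufficient set before it can declare a diagnosis minimal.

For an example, call an inverter fed by an observed root a *source*. Take $m$ AND gates, each fed by two sources whose normal value is 0. Combine their outputs with OR gates and observe the result to be 1. A minimal conflict consists of all the AND and OR gates together with one source from each pair, so there are $2^m$ of them. If sources cost 1 and other gates cost 2, then $\mathit{opt}=2$. Two conflicts are sufficient: the one with all left sources and the one with all right sources.

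**Definition 3 (Focusing Complexity)** *$F_{\mathcal L}(n)$ is the maximum size of a smallest sufficient set, taken over all tree circuits over $\mathcal L$ with at most $n$ gates, all observations and all costs.*

Exact sets are governed by the same quantity:

**Theorem 1** *Every exact set is sufficient. A tree circuit over $\mathcal L$ with $n$ gates and $M$ minimal diagnoses has an exact set of at most $nM\,F_{\mathcal L}(n)$ conflicts. Moreover, the maximum in Definition 3 is attained with $M=1$.*

### 2.3 Minimum Cardinality

When all faults cost the same, the library plays no role.

**Theorem 2 (Packing)** *If every gate of a tree circuit has cost 1, then there are $\mathit{opt}$ pairwise disjoint conflicts. Hence a smallest sufficient set has exactly $\mathit{opt}$ members.*

We shall see that allowing the two costs 1 and 2 can already make the answer exponential.

## 3. Classifying Gates

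A *relation* is a set $R\subseteq\{0,1\}^k$ of instantiations of $k$ atoms. We call instantiations *points* and also treat them as sets of literals.

### 3.1 Ideal Gates

Given $x\in[0,1]^k$, assign the value $x_i$ to the $i$th atom and $1-x_i$ to its negation. Let $P(R)$ consist of those $x$ for which the literals of every clause valid in $R$ sum to at least 1. This polytope contains the convex hull of $R$.

**Definition 4 (Ideal)** *A relation $R$ is ideal if $P(R)$ equals its convex hull. A gate $g$ is ideal if both $g^{-1}(0)$ and $g^{-1}(1)$ are ideal.*

Ideal relations are the *cube-ideal sets* of Abdi, Cornuéjols, Guričanová and Lee (2020). The following closure properties are known, and we prove them for completeness.

**Lemma 1** *The conjunction of two ideal relations that share at most one atom is ideal. Every projection of an ideal relation is ideal.*

### 3.2 Tame Gates

A *pricing* gives each literal a nonnegative real price, such that each literal or its negation is *free*, that is, has price 0. The price of a point is the sum of the prices of its literals. A literal is *cheap* for $R$ if it is free or occurs in a cheapest point of $R$.

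**Definition 5 (Tame)** *A relation $R$ is tame if, under every pricing, a literal common to all cheapest points of $R$ belongs to every point of $R$ that consists of cheap literals. A gate $g$ is tame if both $g^{-1}(0)$ and $g^{-1}(1)$ are tame.*

Informally, if every best repair needs some literal, then pooling the best repairs does not remove that need.

Consider the relation "at least two of $X,Y,Z$". Let $X$ and $Y$ have price 1 and let all other literals be free. The cheapest points are $101$ and $011$, and both contain $Z$. Yet $110$ lies in the relation and consists of cheap literals. Majority is therefore not tame.

**Lemma 2** *Every ideal relation is tame.*

**Lemma 3** *If a gate $g$ is ideal (tame), then so is the relation $ok\supset(O\equiv g(\mathbf I))$.*

The next theorem locates some concrete gates and shows that the two properties differ.

**Theorem 3 (Examples)**

1. *NOT is ideal, and so are AND, OR, NAND, NOR and XOR with any number of inputs.*
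2. *Up to negating inputs and output, the only gates with at most three inputs that are not ideal are "at least two of three" and "exactly two of three". Neither is tame. In particular, the two-way multiplexer is ideal.*
3. *Let the window gate have eight inputs arranged in a cycle, and output 1 when every three consecutive inputs include a 1. This gate is tame but not ideal.*

## 4. The Complexity of Focusing

### 4.1 Ideal Libraries

**Theorem 4** *A tree circuit with $n$ ideal gates has a sufficient set of at most $n$ conflicts, for every observation and all costs. For a fixed library, such a set can be computed in polynomial time.*

The proof gives a rule for focusing: keep the conflicts that receive positive weight in a basic optimal fractional packing. By Theorem 1, at most $n^2M$ conflicts then characterize the $M$ minimal diagnoses exactly.

### 4.2 Two Obstacles to Focusing

A gate that is not ideal has a gap between fractional and true repairs. Nesting the gate amplifies this gap, and a small set of conflicts cannot account for a large gap.

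**Theorem 5** *If some gate of $\mathcal L$ is not ideal, then $F_{\mathcal L}(n)\ge 2^{n^\epsilon}$ for some $\epsilon>0$ and all large $n$.*

A gate that is not tame does more harm, and it needs no nesting.

**Theorem 6** *If some gate of $\mathcal L$ is not tame, then $F_{\mathcal L}(n)\ge 2^{\epsilon n}$ for some $\epsilon>0$ and all large $n$. With three-input majority, for each $m\ge2$ there is a tree circuit with $4m-1$ gates, of costs 1 and 2, and an observation for which every sufficient set has at least $2^m$ conflicts.*

### 4.3 Tame Libraries

The second obstacle is the only cause of fully exponential growth.

**Theorem 7** *If every gate of $\mathcal L$ is tame, then $F_{\mathcal L}(n)=2^{o(n)}$.*

This is the hardest part of the classification. Tameness provides each gate with a few standard ways of contributing to a conflict. We show that any candidate cheaper than $\mathit{opt}$ is refuted by a conflict that departs from the standard ways at only $o(n)$ places.

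The bound of Theorem 4 is attained by $n$ separate inverters of cost 1, each observed to misbehave. Also, there are never more than $2^n$ conflicts. We therefore have:

**Corollary 1 (Trichotomy)** *For every library $\mathcal L$, exactly one of the following holds.*

| Gates of $\mathcal L$ | $F_{\mathcal L}(n)$ | Example: AND, OR, NOT and |
|---|---|---|
| all ideal | $n$ | XOR, multiplexer |
| all tame, not all ideal | at least $2^{n^\epsilon}$ and at most $2^{o(n)}$ | the window gate |
| not all tame | $2^{\Theta(n)}$ | majority |

### 4.4 System Structures with Cycles

Consequences remain small whenever the width $w^*$ of the system structure is bounded. Focusing survives a bounded loop cutset, but it does not survive bounded width.

**Theorem 8**

1. *Suppose a circuit over $\mathcal L$ with $n$ gates has no undirected cycles once we delete the arcs leaving the observed nodes and $q$ further nodes. Then it has a sufficient set of at most $F_{\mathcal L}(n)^{2^q}$ conflicts.*
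2. *For each $m\ge2$ there is a circuit of $7m-1$ AND, OR and NOT gates, with $w^*\le3$ and costs 1 and 2, and an observation for which every sufficient set has at least $2^m$ conflicts.*

## 5. Conclusion and Related Work

We have determined the libraries for which focusing can keep pace with consequences on tree circuits. For ideal gates, the exponential number of minimal conflicts can always be avoided. For any other library, some costs force a superpolynomial number, however the conflicts are chosen. These results relate to earlier work as follows:

- Structure-based algorithms diagnose trees without using conflicts (El Fattah & Dechter, 1995; Darwiche, 1998; Stumptner & Wotawa, 2001). Our lower bounds concern the representation by conflicts, since finding one minimal diagnosis is easy on all of our examples.

- Hitting-set search (Reiter, 1987), conflict-directed A* (Williams & Ragno, 2007) and implicit hitting-set methods (Moreno-Centeno & Karp, 2013; Davies, 2013) generate conflicts on demand. Our lower bounds apply to them as long as candidates are discarded only through conflicts. They do not apply to conflicts over new variables, such as the abstract cores of Berg et al. (2020).

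- The theory of ideal relations is due to Guenin (1998), Nobili and Sassano (1998) and Abdi et al. (2020). Closure under projection and Lemma 4 below belong to it. Closure under conjunction is the familiar exactness of local relaxations on trees (Wainwright & Jordan, 2008). The window gate comes from a minimally nonideal matrix listed by Cornuéjols and Novick (1994). We have not seen tameness defined before.

- The proofs of Theorems 1, 2 and 5 borrow, respectively, the partition of Lawler (1972), a recursion in the style of Fitch (1971), and the logarithmic bound between integral and fractional covers (Lovász, 1975).

We have not determined the exact growth rate in the middle case. The classification also does not cover fault models or multivalued variables.

## Appendix A. Proofs

### Proof of Theorem 1

If a set cheaper than $\mathit{opt}$ meets all the given conflicts, then no minimal diagnosis is a cheapest such set. Hence exact sets are sufficient.

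Write sets of gates as bit strings. Each set that is not a minimal diagnosis has a shortest prefix that is not a prefix of any minimal diagnosis. There are at most $nM$ such prefixes. Fix one, declaring the gates in $A$ faulty and those in $H$ healthy. Let $c'$ be 0 on $A$, $\mathit{opt}+1$ on $H$, and equal to $c$ elsewhere.

If $S$ extends the prefix and $c(S)\le \mathit{opt}$, then $c'(S)\le \mathit{opt}-c(A)$. On the other hand, every diagnosis $D$ has $c'(D)>\mathit{opt}-c(A)$. This is clear if $D$ meets $H$. Otherwise $D\cup A$ is a diagnosis extending the prefix, so it is not minimal, and $c'(D)=c(D\cup A)-c(A)$. A sufficient set for $c'$ therefore refutes every such $S$. The union of these sets over all prefixes is exact.

Finally, replace the cost $c_i$ of the $i$th gate by $2^nc_i+2^{i-1}$. All sets now have distinct costs, and a set that was cheaper than every diagnosis remains so. □

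### Proof of Theorem 2

Join each gate to the atoms at its ports. This *incidence graph* is a forest, and we root each tree at an atom. The *subsystem* of a vertex consists of the gates and observed literals in its subtree. The *interface* of an atom is the atom itself, and that of a gate is its parent atom.

Let $m(\beta)$ be the least number of faults in a subsystem that is consistent with interface value $\beta$. If $m(0)\ne m(1)$, call the better value *preferred*. We show by induction that the subsystem contains $\min(m(0),m(1))$ disjoint conflicts. If it has a preferred value, we also find a *forcing set*, disjoint from these conflicts, whose health forces that value. Let $\mu$ be the sum of the children's minima, and keep the children's conflicts.

*A gate.* Let $B$ be the set of interface values that the healthy gate allows when every child with a preferred value takes it. Then $m(\beta)=\mu$ for $\beta\in B$, and $m(\beta)=\mu+1$ otherwise. The gate together with its children's forcing sets is a new conflict if $B$ is empty, and a forcing set if $|B|=1$.

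*An atom.* Let $n_\beta$ children prefer $\beta$. By the previous case, each preference has margin 1. If the atom is unobserved, then $m(\beta)=\mu+n_{1-\beta}$. Pairing opposite forcing sets gives $\min(n_0,n_1)$ new conflicts, and a forcing set is left over if $n_0\neq n_1$. If the atom is observed to be $\beta$, the $n_{1-\beta}$ opposing forcing sets are conflicts, and the empty set forces $\beta$.

At the roots we obtain $\mathit{opt}$ disjoint conflicts, which are sufficient. Fewer than $\mathit{opt}$ conflicts can always be met by fewer than $\mathit{opt}$ gates. □

### Proof of Lemma 1

Let $x\in P(R\wedge R')$. Its restrictions lie in $P(R)$ and $P(R')$, so they are the means of distributions on $R$ and $R'$. These distributions agree on the shared atom, if there is one. Making them independent given that atom yields a distribution on $R\wedge R'$ with mean $x$.

Now let $R'$ result from projecting out an atom $Z$, and let $x\in P(R')$. Write $A(x)$ for the sum of the literals of a clause $A$. To extend $x$ to a member of $P(R)$, we need $z\in[0,1]$ with $z\ge1-A(x)$ for each valid clause $Z\vee A$, and $z\le B(x)$ for each valid clause $\neg Z\vee B$. The clause $A\vee B$ is valid in $R'$ or contains complementary literals. In both cases $A(x)+B(x)\ge1$, so $z$ exists. Thus $(x,z)$ lies in the hull of $R$, and $x$ lies in the hull of $R'$. □

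Given a point $p$ of the cube, call a set $C$ of coordinates a *$p$-cut* of $R$ if no point of $R$ agrees with $p$ throughout $C$. The *difference set* of a point is the set of coordinates where it differs from $p$.

**Lemma 4** *Let $R$ be ideal and nonempty, and let $c\ge0$ be weights on its coordinates. The least weight of the difference set of a point of $R$ equals*
$$\min\Big\{\,c\cdot y \;:\; y\ge0,\ \ \sum_{i\in C}y_i\ge1\text{ for every $p$-cut }C\,\Big\}.\tag{1}$$

### Proof of Lemma 4

Difference sets of points of $R$ are feasible in (1). For the converse, let $R'$ be the family of their supersets, viewed as a relation on new atoms $T_i$. It is obtained from $R$ by conjoining the clauses "coordinate $i$ equals $p_i$, or $T_i$" and then projecting. Every relation on at most two atoms is ideal, by inspection, so $R'$ is ideal by Lemma 1.

The positive atoms of a clause valid in $R'$ form a $p$-cut, because their complement falsifies the clause. Hence, for feasible $y$, the vector with entries $\min(y_i,1)$ lies in $P(R')$, which is the hull of $R'$. □

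### Proof of Lemma 2

Let $R$ be nonempty, and let the literal $\ell$, on coordinate $z$, be common to all cheapest points. If $\neg\ell$ is not free, it is not cheap and there is nothing to prove. Otherwise raise the price of $\ell$ slightly, which changes neither the cheapest points nor the cheap literals.

Let $p$ be a point of the cube with price 0, and let $c_i$ be the price of disagreeing with $p_i$. By Lemma 4, the difference sets of the cheapest points are optimal in (1), and they all contain $z$. Since $c_z>0$, complementary slackness gives a $p$-cut $C\ni z$ with positive weight in an optimal dual solution.

It follows that $c_i>0$ throughout $C$, and that each cheapest point differs from $p$ in exactly one coordinate of $C$, namely $z$. A point of $R$ consisting of cheap literals thus agrees with $p$ on $C\setminus\{z\}$. It must then differ from $p$ at $z$, so it contains $\ell$. □

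### Proof of Lemma 3

Let $Q$ be the relation in question. Fix a pricing and let $\mu$ be the least price in $Q$. Every linear function is a pricing plus a constant. For idealness it therefore suffices to show that each $x\in P(Q)$ has price at least $\mu$.

Both claims are immediate if $\mu=0$, so let $\mu>0$. Then there is a value $\beta$ such that every point of price 0 has $ok$, has $O=\beta$, and has its inputs outside $R=g^{-1}(\beta)$. Flipping $ok$ or $O$ in such a point gives a point of $Q$. Hence the literals $\neg ok$ and $O\ne\beta$ each have price at least $\mu$.

*Idealness.* Let $t$ be the sum of these two literals at $x$. If $t\ge1$ we are done. Otherwise let $p$ be the inputs of a point of price 0, and put $y_i=|x_i-p_i|$. For each $p$-cut $C$ of $R$, the clause
$$\neg ok\ \vee\ (O\neq\beta)\ \vee\ \bigvee_{i\in C}(I_i\ne p_i)$$
is valid in $Q$. Thus $R$ is nonempty and $y/(1-t)$ is feasible in (1). By Lemma 4, the price of $x$ is at least $t\mu+(1-t)\mu$.

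*Tameness.* Let $\ell$ be common to all cheapest points. As before, we may assume that $\neg\ell$ is free. If $\ell$ is $\neg ok$ or $O\neq\beta$, the cheapest points pay for $\ell$ alone. It is then the only cheap literal of positive price, and the claim follows from $\mu>0$.

If $\ell$ is an input literal, flip $ok$ or $O$ in a point of price 0 that contains $\neg\ell$. Neither result is cheapest, so $\neg ok$ and $O\neq\beta$ have prices above $\mu$ and are not cheap. The claim now follows from the tameness of $R$. □

### Proof of Theorem 3

*Part 1.* Gates with at most two inputs are ideal. By Lemmas 1 and 3, so is every function computed by a fan-out-free circuit of them: conjoin the component relations, the $ok$ literals and an output literal, and project on the inputs.

*Part 2.* Up to negating and permuting coordinates, a plane spanned by vertices of the 3-cube is $x=0$, $x=y$ or $x+y+z=2$. A relation inside a plane of the first two kinds is ideal by Lemma 1. The only other lower-dimensional relation is "exactly two".

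For a full-dimensional relation, each facet inequality is a bound or a clause unless it has the form $x+y+z\ge2$. In that case the relation is "at least two". The pricing in Section 3.2 shows that neither exception is tame.

*Part 3.* Number the inputs modulo 8, and call three consecutive inputs a *window*. Let $R_1$ be the family of sets that meet every window, and $R_0$ the family of sets that contain a window. Up to negating all inputs, these are the two preimages of the gate.

The positive atoms of any clause valid in $R_1$ include a window, so $(\frac13,\dots,\frac13)\in P(R_1)$. Its coordinates sum to $8/3$, whereas every member of $R_1$ has at least three elements. Hence $R_1$ is not ideal.

For an upward-closed family $R$, tameness follows from this property:

> (∗) For any nonnegative weights, let $W$ be the union of the lightest members of $R$. If $z$ lies in all of them, then $W\setminus\{z\}\notin R$.

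To see this, use the prices of the positive literals as weights. Adding all elements of weight 0 to a member gives a point whose price is that member's weight. So cheapest points are lightest members, and cheap positive literals lie in $W$. Let $\ell$ be common to all cheapest points, with $\neg\ell$ free. By upward closure, $\ell$ is a positive literal $z$. Moreover, $z$ lies in every lightest member, since otherwise adding the other elements of weight 0 would give a cheapest point without $z$. By (∗), every point of $R$ consisting of cheap literals contains $z$.

We verify (∗) for both families, taking $z=0$.

Suppose first that $W\setminus\{0\}\in R_0$, so that it contains a window $J$. Each element of $J$ with positive weight lies in a lightest window, hence in $\{6,7,1,2\}$. Since $J$ cannot meet both $\{1,2\}$ and $\{6,7\}$, all these elements lie in a single lightest window. Then $J$ is itself lightest, although it omits 0. This is a contradiction.

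For $R_1$, call $A\subseteq\{1,\dots,7\}$ a *cover* if it meets the five windows that omit 0. The lightest members of $R_1$ are the lightest covers with 0 added. No lightest cover contains 7 together with 1 or 2, since it would belong to $R_1$ without 0.

Suppose $W\setminus\{0\}\in R_1$. After a reflection if necessary, there are lightest covers $A\ni7$ and $B$ with $B$ meeting $\{1,2\}$. Then $3\in A$. If $A$ contains 5 or 6, then $A\setminus\{7\}$ is a cover. So 7 has weight 0 and $B\cup\{7\}$ is lightest, which is impossible. Hence $A=\{3,4,7\}$.

- If $B$ contains some $t\in\{3,4\}$, exchange the parts of $A$ and $B$ above $t$.
- Otherwise $B$ contains 2 and 5. Exchange the 3 in $A$ with the 2 in $B$.

Either way we get two covers of the same total weight, so both are lightest. One of them contains 7 together with 1 or 2, a contradiction. □

### Proof of Theorem 4

Conjoin the component relations in breadth-first order of the incidence forest. Each shares at most one atom with its predecessors. Then conjoin the observed literals and project on the assumables. By Lemmas 1 and 3, the set of diagnoses is ideal.

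Apply Lemma 4 with $p$ the all-healthy point, whose $p$-cuts are the conflicts. Program (1) has value $\mathit{opt}$. Its dual maximizes $\sum_C\lambda_C$ subject to $\lambda\ge0$ and $\sum_{C\ni i}\lambda_C\le c_i$ for each gate $i$. A basic optimal solution has at most $n$ positive entries. A set $S$ that meets all the corresponding conflicts satisfies
$$c(S)\ \ge\ \sum_C\lambda_C\,|C\cap S|\ \ge\ \mathit{opt}.$$

Such a dual solution can be computed in polynomial time, given a procedure that finds a lightest conflict under weights $y\ge0$ (Grötschel, Lovász, & Schrijver, 1988, Section 6.5). For that procedure, compute numbers $w(\beta)$ bottom-up in the incidence forest, with empty minima equal to $\infty$.

- At a gate $G$, give a partial instantiation $\gamma$ of its children the weight $y_G+\sum_i w_i(\gamma_i)$. Let $w(\beta)$ be the least weight of a $\gamma$ under which the healthy gate excludes interface value $1-\beta$. Record the least weight of a $\gamma$ under which it excludes both values.
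- At an atom, let $w(\beta)$ be 0 if $\beta$ is observed, and the least $w(\beta)$ of a child otherwise. Record $w(0)+w(1)$.

Tracing back a finite recorded number yields a conflict of at most that weight. Conversely, assume the gates of a conflict $C$ healthy and take a lowest inconsistent subsystem. Every subsystem below it allows some interface value. By induction, one that allows only $\beta$ contains gates of $C$ with total weight at least $w(\beta)$. So the number recorded for the inconsistent subsystem is at most the weight of $C$. □

### Proof of Theorem 5

Suppose $R=g^{-1}(\beta)$ is not ideal, and take $x\in P(R)$ outside the hull of $R$. Separate the two strictly by a linear function with nonzero integer coefficients. Let $p$ be its minimizer on the cube, let $c_i\ge1$ be the absolute values of its coefficients, and put $y_i=|x_i-p_i|$.

Let $s$ be the least weight of the difference set of a point of $R$. Then $s^*=c\cdot y<s$. Also $p\notin R$, and $y$ sums to at least 1 on every $p$-cut. In particular $s^*\ge1$.

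Let $\Gamma_0$ be a source with normal value 0. Build $\Gamma_{j+1}$ as follows. For each $i$, take the AND of $c_i$ fresh copies of $\Gamma_j$, negate it if $p_i=1$, and feed it to input $i$ of $g$. Negate the output of $g$ if $\beta=0$. Each $\Gamma_j$ is a tree circuit with normal output 0 and at most $B^j$ gates, for a constant $B$.

Say that a set of sources *fires* $\Gamma_j$ if their faults alone permit output 1. Output 0 is always permitted. So a set fires $\Gamma_{j+1}$ exactly when the inputs $i$ for which it fires all $c_i$ copies include the difference set of a point of $R$. A smallest set firing $\Gamma_j$ therefore has $s^j$ sources. Observe output 1, give the sources cost 1, and give all other gates cost $s^j$. Then $\mathit{opt}=s^j$.

Weight each source by the product of the numbers $y_i$ along its path to the output. The total weight is $(s^*)^j$. We claim that if the sources outside a set $C$ do not fire, then those in $C$ have weight at least 1. This is clear for $\Gamma_0$. In the inductive step, the inputs with an unfired copy form a $p$-cut, and each such input $i$ contributes at least $y_i$. The claim applies to every conflict.

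Now take a sufficient set of $N\ge1$ conflicts. Select each source independently, with probability $1-N^{-w}\le w\ln N$ if its weight is $w$. Each conflict is missed with probability at most $1/N$. Adding one source from each missed conflict gives a set that meets them all, of expected size at most $(s^*)^j\ln N+1$. Sufficiency requires this to be at least $s^j$, so
$$\ln N\ \ge\ (s/s^*)^j-1 .$$
Choose the largest $j$ with $B^j\le n$. □

### Proof of Theorem 6

Suppose $R=g^{-1}(\beta)\subseteq\{0,1\}^k$ is not tame. Take a pricing, a literal $\ell$ on coordinate $z$ common to all cheapest points, and a point $u\in R$ that consists of cheap literals and contains $\neg\ell$.

The literal $\neg\ell$ must be free. Making $\ell$ free as well changes neither the cheapest points nor the cheap literals. We may assume integer prices, since the free literals and cheapest points are specified by homogeneous linear equations and strict inequalities with integer coefficients. Let $a$ be the least price in $R$, let $p$ be a point of price 0, and let $c_i$ be the price of disagreeing with $p_i$.

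Take $m\ge2$ copies of $g$, each with observed output $\beta$. In each copy, input $z$ is an unobserved root. Every other input $i$ is a source with normal value $p_i$ and cost $c_i$. Join the $m$ unobserved roots by a chain of AND gates or of OR gates, whose observed output says that some root violates $\ell$. All gates other than sources cost $a+1$. This is a tree circuit.

A diagnosis spends at least $a$ in each copy, and at least $a+1$ in a copy whose root violates $\ell$. If there is no such copy, it contains a gate of the chain. Hence $\mathit{opt}>ma$.

Choose a cheapest point uniformly and independently for each copy. Let $S$ contain the sources at which these points differ from $p$, together with all sources of cost 0. Then $c(S)=ma$. Let $W_j$ be the set of sources in copy $j$ that belong to $S$ with positive probability. Each of them does so with probability at least $2^{-k}$.

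For every outcome and every $j$, the set $S\cup W_j$ is a diagnosis, because copy $j$ can take the point $u$. So a conflict that is disjoint from some outcome must meet every $W_j$. Each conflict is therefore disjoint from $S$ with probability at most $(1-2^{-k})^m$. A sufficient set needs at least $(1-2^{-k})^{-m}$ conflicts, and the circuit has $O(m)$ gates.

For majority, the pricing in Section 3.2 gives $a=1$ and two sources per copy, each chosen with probability $1/2$. The bound becomes $2^m$, with $3m+(m-1)$ gates. □

The proof of Theorem 7 needs a quantitative form of tameness. If $a$ is the least price in $R$, call a literal *$\theta$-cheap* when it has price at most $\theta$ or occurs in a point of $R$ with price at most $a+\theta$.

**Lemma 5** *For each nonempty tame relation $R$ there is an $\eta\in(0,1]$ with the following property. Under any pricing, if $G>0$ and every point of $R$ without the literal $\ell$ has price at least $a+G$, then every point of $R$ consisting of $\eta G$-cheap literals contains $\ell$.*

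### Proof of Lemma 5

Scale the prices so that $G=1$, and consider a counterexample with $\theta$ in place of $\eta$. Its *pattern* records $\ell$, the offending point, a cheapest point, and a free literal on each coordinate. It also records, for each literal of the offending point, the reason why it is $\theta$-cheap, including the witnessing point if there is one.

For a fixed pattern, the conditions are non-strict linear constraints on the prices and on $\theta\ge0$. If they are feasible, $\theta$ attains a minimum, and this minimum is positive by tameness. There are finitely many patterns, so we can take $\eta$ below all the minima. □

### Proof of Theorem 7

**Step 1: A normal form.** Discard isolated roots. Replace each observed literal $\ell$ by a new component $ok\supset\ell$ of cost $\mathit{opt}$. This leaves $\mathit{opt}$ unchanged, and deleting the new components from a conflict gives a conflict of the original circuit. Next, replace each atom that occurs in more than two descriptions by copies linked with three-way equalities.

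The result is a forest with $N=O(n)$ *nodes*, each of which is a relation. By Lemmas 1–3, these relations come from a fixed finite list of nonempty tame relations. Let $k$ bound their arities, and let $\eta$ satisfy Lemma 5 for all of them. Atoms occurring in two relations are the edges. Atoms occurring in one, including all assumables, are *leaves*. Root each tree at a node, so that every node has child atoms and every non-root node has a parent atom.

For an atom $X$, let $\sigma_X$ be the number of nodes beneath it. Let $m_X(\beta)$ be the least cost of faults at or beneath $X$ that satisfies the relations beneath $X$ with $X=\beta$. Both values are finite, since all components may be faulty. Fix a minimizing value as *preferred*, choosing health when $X$ is an assumable. The *gap* of $X$ is $d_X=|m_X(0)-m_X(1)|$.

At each node, price the non-preferred literal of every child at its gap, and leave all other literals free. Let $a$ be the least price of a point. If the parent has gap $d$, the least price of a point with non-preferred parent is $b=a+d$. Nothing so far depends on a candidate.

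**Step 2: Locating a conflict.** Fix $S$ with $c(S)<\mathit{opt}$. The *excess* $e_X$ is the cost of $S$ at or beneath $X$, minus $\min_\beta m_X(\beta)$. Leaves have nonnegative excess. The excess of a node's parent atom is the sum of its children's excesses, minus $a$.

Call $X$ *paid* if $e_X\ge d_X$. Call a node *deficient* if it has no point in which all unpaid children take their preferred values. At a node that is not deficient, the gaps of the paid children sum to at least $a$. If no node were deficient, induction would show that all excesses are nonnegative and that $c(S)\ge\mathit{opt}$.

So choose a deficient node $v_0$ with no deficient node beneath it. All atoms beneath $v_0$ have nonnegative excess. For the unpaid ones, put $\rho_X=e_X/d_X\in[0,1)$.

A *choice* at a node is a set of children whose preferred values force the preferred value of the parent. Start from the unpaid children of $v_0$ and descend, selecting at each node reached a choice made of unpaid children. An unpaid leaf is an assumable outside $S$. Hence the leaves reached form a conflict disjoint from $S$. We must show that the descent is possible and has a short description.

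**Step 3: A local inequality.** Consider a node beneath $v_0$ whose parent is unpaid, with gap $d$, excess $e$ and ratio $\rho$. Let $T$ be its set of paid children and $d(T)$ their total gap. Put
$$\pi=d(T)-a,\qquad r=b-d(T)=d-\pi .$$
Then $0\le\pi\le e<d$, so $r>0$. In particular, the set of all unpaid children is a choice.

Call an unpaid child $X$ *essential* if the other unpaid children do not form a choice, and *optional* otherwise. If $X$ is essential, some point with non-preferred parent has its non-preferred children within $T\cup\{X\}$. Thus $d_X\ge r$.

The excesses of the unpaid children sum to at most $e-\pi=\rho r-(1-\rho)\pi$. Dividing by $r$ and rearranging gives
$$\Lambda:=\rho-\sum_{X\text{ essential}}\rho_X\ \ \ge\ \ (1-\rho)\frac{\pi}{r}\;+\sum_{X\text{ essential}}\rho_X\,\frac{d_X-r}{r}\;+\sum_{Y\text{ optional}}\frac{e_Y}{r}.\tag{2}$$
Every term on the right is nonnegative.

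**Step 4: Standard choices.** We define two kinds of choices, neither of which depends on $S$.

Let $C^0$ consist of the children whose non-preferred literal is not $\eta d$-cheap. It is a choice by Lemma 5, applied to the preferred literal of the parent with $G=d$.

> (A) If $\pi\le\eta d$, then all members of $C^0$ are unpaid and have gap greater than $\eta r$.

The bound on gaps follows from the definition and $d\ge r$. Since the node is not deficient, some point has its non-preferred children in a set $T'\subseteq T$ with $a\le d(T')\le d(T)\le a+\eta d$. The literals for $T'$ are $\eta d$-cheap by virtue of this point. Those for $T\setminus T'$ have price at most $\eta d$. So $C^0$ avoids $T$.

For a child $X$, modify the pricing by making $X$ free and charging $b$ for the preferred literal of the parent. Let $a'$ be the new least price and put $G=b-a'$. Then $a'\ge b-d_X$, and every point with $X$ preferred has price at least $b$. When $G>0$, let $C^X$ consist of $X$ and the children whose non-preferred literal is not $\eta G$-cheap. It is a choice by Lemma 5, applied to the non-preferred literal of $X$.

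> (B) If $X$ is essential and $d_X-r\le\eta r$, then $C^X$ is defined, all its members are unpaid, and those other than $X$ have gap greater than $\eta r$.

Indeed, the point witnessing that $X$ is essential gives $a'\le d(T)=b-r$. Hence $G\ge r$ and $d(T)-a'\le d_X-r\le\eta G$. The argument for (A) now applies to this point.

**Step 5: Plans.** A *plan* consists of some *marked* nodes, a set of children for each of them, and a family of node-disjoint downward paths. Each path ends at a marked node and contains no other marked node. The plan prescribes:

- the given set at a marked node;
- $C^X$ at an unmarked node whose path continues through $X$;
- $C^0$ at every other node.

A plan *works* for an unpaid atom if the descent from that atom meets only choices made of unpaid children.

Marking every node reached gives a working plan for $X$ with at most $\sigma_X$ marks. If $\sigma_X\le s$ and $\rho_X\le\eta^s$, no marks are needed. This follows by induction: (A) applies because $\pi\le e\le\eta d$, and each member of $C^0$ has ratio at most $\rho_X/\eta$. Therefore:

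> (C) If $\sigma_X\le s$, then some working plan for $X$ has at most $s\eta^{-s}\rho_X$ marks.

*Claim.* For every $\delta>0$ there is a $K$, depending only on $\delta$ and $\mathcal L$, such that each unpaid atom $X$ beneath $v_0$ has a working plan with at most $\delta\sigma_X+K\rho_X$ marks.

The claim holds for $\delta=1$. It suffices to deduce it for $\delta'=2k\delta/(2k+1)$ from its truth for $\delta$ and $K$. Note that $k(\delta-\delta')=\delta'/2$. Choose an integer $s$ with $\delta's/2\ge1+kK$, and put
$$K'=\max\{\,2(1+ks)/\eta,\ \ s\eta^{-s-1}\,\}.$$
Call an unpaid atom *high* if its ratio exceeds $1/2$. Let $\varphi_X=\rho_X+1$ if $X$ is high, and $\varphi_X=\rho_X$ otherwise, so that $\varphi_X\le3\rho_X$.

By induction on $\sigma_X$, we construct a working plan with at most $\delta'\sigma_X+K'\varphi_X$ marks. When $X$ is high, the node directly beneath it will be marked or will be the top of a path. Unpaid leaves have ratio 0 and need no marks.

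Consider a node $v$ with an unpaid parent, and use the inductive plans for its essential children. By (2), at most one of them is high, and then only if the parent is high. The parent's $\varphi$ therefore exceeds the sum of theirs by an amount $\Lambda^*\ge0$. We have $\Lambda^*=\Lambda+1$ if the parent is high and no essential child is, and $\Lambda^*=\Lambda$ otherwise. It remains to handle $v$ and its optional children with at most
$$\delta'\sum_{Y\text{ optional}}\sigma_Y+K'\Lambda^*$$
marks.

*Case I: some optional child has size greater than $s$.* Let $Y_0$ be a largest optional child. Mark $v$ with all unpaid children except $Y_0$. Use the plans for $(\delta,K)$ on the other optional children. The marks in excess of $\delta'\sum_{Y\neq Y_0}\sigma_Y$ number at most
$$1+kK+k(\delta-\delta')\sigma_{Y_0}\ \le\ \delta'\sigma_{Y_0}.$$

*Case II: all optional children have size at most $s$, and $\Lambda^*\ge\eta/2$.* Mark $v$ with all unpaid children, and mark every node reached beneath the optional ones. This takes at most $1+ks\le K'\Lambda^*$ marks.

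*Case III: all optional children have size at most $s$, and $\Lambda^*<\eta/2$.* Then $\Lambda^*=\Lambda$, and we leave $v$ unmarked.

- If the parent is not high, (2) gives $\pi\le\eta r$. We use $C^0$, as (A) permits.
- If the parent is high, then some essential child $X$ is high, and (2) gives $d_X-r\le\eta r$. We use $C^X$, as (B) permits. We extend the path beneath $X$ up to $v$, starting a path if the node beneath $X$ is marked.

In both situations the selected optional children have gap greater than $\eta r$. By (2), their ratios sum to at most $\Lambda/\eta$. By (C), they need at most $s\eta^{-s-1}\Lambda\le K'\Lambda^*$ marks.

This proves the claim for $\delta'$, with constant $3K'$.

**Step 6: Counting.** Mark $v_0$ with its unpaid children and combine their plans. The result has at most $t=\delta N+kK+1$ marks. The conflict is determined by $v_0$ and this plan. The paths are determined by their sets of top and bottom nodes, since each bottom belongs with the nearest top at or above it. Thus a family of at most
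$$N\,2^{kt}\Big(\sum_{j\le t}\binom Nj\Big)^{3}$$
conflicts refutes every $S$ cheaper than $\mathit{opt}$. Since $N=O(n)$ and $\delta$ is arbitrary, $F_{\mathcal L}(n)=2^{o(n)}$. □

### Proof of Theorem 8

*Part 1.* Add an instantiation $\gamma$ of the $q$ nodes to the observation, and replace each deleted arc by an arc from a fresh observed root. This gives a tree circuit with the same gates. By the Case-Analysis Theorem of Darwiche (1998), the original diagnoses are the union over $\gamma$ of the diagnoses of these circuits.

Take a smallest sufficient set for each $\gamma$, and form all unions of one conflict from each. Every such union is a conflict of the original circuit. A set cheaper than $\mathit{opt}$ misses a conflict for each $\gamma$, so it misses one of the unions.

*Part 2.* In the majority circuit of Theorem 6, replace each majority gate by four gates of cost 2:
$$U=X\wedge Y,\qquad V=X\vee Y,\qquad W=V\wedge Z,\qquad O=U\vee W .$$
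The lower-bound argument is unchanged. Each copy has a jointree with center $\{U,V,W\}$ and neighbors $\{X,Y,U,V\}$, $\{U,W,O\}$ and $\{V,Z,W\}$. The families of the sources and of the chain attach to these cliques through single atoms. Hence $w^*\le3$. □
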